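# Every private algorithm needs only logarithmically many random bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy cannot be achieved without randomness. Canonne, Su and Vadhan ('25) asked how many random bits it takes, and studied counting queries as a test case. We answer the question for arbitrary tasks. Every $\varepsilon$-private algorithm on datasets of $N$ bits can be replaced by an $O(\varepsilon)$-private algorithm with nearly the same accuracy that uses $\log_2N+O(1)$ random bits in expectation. In particular, every private learner on a finite domain can run on logarithmically many random bits, with no additional examples. The bound $\log_2 N$ is optimal, including its leading constant.

For $(\varepsilon,\delta)$-privacy, an additional $\log_2(1/\delta)$ bits suffice, and this term disappears if the original algorithm has a small enough $\delta$. We also settle the test case under approximate privacy. For negligible $\delta$ that is not exponentially small, answering counting queries with optimal error on datasets of every size takes $(1\pm o(1))\log_2(1/\delta)$ bits. Our transformations are not efficient, and under the quadratic residuosity assumption no such general transformation is.

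The upper bounds are obtained by restricting the algorithm to a fixed random set of weighted outputs. The lower bounds use Brouwer's fixed-point theorem and Plünnecke's sumset inequality.

## 1. Introduction

Differential privacy [DMNS06] is the standard guarantee for learning from sensitive data. It requires that changing one record barely changes the distribution of the output. Every useful private algorithm is therefore randomized, and the usual ones draw fresh noise for every number they release. The 2020 US Census was estimated to require about $7\times10^{14}$ random bits [GL20].

Canonne, Su and Vadhan [CSV25] initiated the study of how much of this randomness is necessary. They showed that $d$ counting queries can be answered with $O(\log d)$ random bits in expectation, at a polynomial cost in accuracy. Ghentiyala [G25] gave efficient mechanisms for this task. Ghentiyala, Kamath, Kumar and Manurangsi [GKKM26] overcame the trade-off between randomness and accuracy for linear queries. Kalinin and Pagh [KP26] studied a version of the Gaussian mechanism that uses public randomness.

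These results rely on the geometry of linear queries, and Hopkins and Moran [HM25] pointed out that little was known about other tasks. They proved a general upper bound in terms of global stability, but their transformation multiplies the sample size by a factor exponential in the stability complexity of the task. This leaves the following question.

> **Does accuracy under privacy ever require much randomness?**
>
> *Can every private algorithm be replaced by one that reads the same data, is essentially as private and as accurate, and tosses only logarithmically many coins?*

Our first result is a positive answer. It assumes nothing about the task or the output space. The number of coins is controlled by the logarithm of the length of the input. For example, it does not depend on the number of parameters of a privately trained model, or on the number of training steps.

Our second contribution identifies the limits of this answer. The logarithmic bound cannot be improved in general. Approximate privacy has an additional price, which we determine for counting queries. Finally, for some tasks the saving cannot be achieved in polynomial time, under a standard cryptographic assumption.

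There is an analogy with communication complexity, where Newman's theorem [N91] says that logarithmically many coins always suffice. As we explain in Section 2.3, applying Newman's argument directly to a private algorithm destroys its privacy.

## 2. Main definitions

We write $\log$ for the base two logarithm, and $O(\cdot)$ hides universal constants.

### 2.1. Privacy and accuracy

Let $X$ be a finite set of at least two records. A dataset is an element of $X^n$, and its length in bits is
$$N=n\log|X|.$$
Two datasets are *neighbors* if they differ in one record. A *mechanism* $\mathcal A$ assigns to each dataset $x$ a random element $\mathcal A(x)$ of a measurable space $Y$.

**Definition 1.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-private if for all neighbors $x,x'$ and all events $E$,
$$\Pr[\mathcal A(x)\in E]\le e^{\varepsilon}\Pr[\mathcal A(x')\in E]+\delta .$$
When $\delta=0$, we say that it is $\varepsilon$-private.

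Let $\nu$ be the average of the finitely many laws of the $\mathcal A(x)$, and let $p_x$ be the density of $\mathcal A(x)$ with respect to $\nu$. Privacy is equivalent to
$$\int (p_x-e^\varepsilon p_{x'})_+\,d\nu\le\delta \qquad\text{for all neighbors } x,x'. \tag{1}$$
Iterating Definition 1 shows that if $x$ and $x'$ differ in at most $s$ records, then
$$\int (p_x-e^{\varepsilon s} p_{x'})_+\,d\nu\le s e^{\varepsilon s}\delta. \tag{2}$$

A *loss* is a measurable function $\ell:X^n\times Y\to[0,1]$, and we write
$$\ell(\mathcal A,x)=\mathbb E\,\ell(x,\mathcal A(x)).$$
For example, if $\ell$ is the indicator of an unacceptable answer, then $\ell(\mathcal A,x)$ is the failure probability on $x$.

### 2.2. Randomness complexity

An implementation of a mechanism reads $x$ and then tosses fair coins until it halts. Except in Theorem 7, we place no computational restriction on it.

**Definition 2** (following [CSV25])**.** The randomness complexity $\mathsf R(\mathcal A)$ is the infimum, over implementations of $\mathcal A$, of the expected number of coins tossed on the worst dataset.

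Knuth and Yao [KY76] proved that the optimal expected number of coins for sampling a discrete distribution of Shannon entropy $H$ lies between $H$ and $H+2$. Thus
$$\max_x H(\mathcal A(x))\le \mathsf R(\mathcal A)\le \max_x H(\mathcal A(x))+2. \tag{3}$$
All coins are counted. There is no free public randomness, and the data are not assumed to be random.

### 2.3. Comparison to ordinary derandomization

Newman's argument samples a short list of random tapes once and for all, and then uses only those tapes. This preserves accuracy but not privacy. If the Gaussian mechanism is restricted to finitely many sampled noise vectors, then almost surely two different counts have disjoint sets of possible outputs. A private mechanism must reuse the same *outputs* on neighboring inputs, with comparable probabilities.

## 3. Main results

### 3.1. General mechanisms

In Theorems 1, 2 and 4, $\mathcal L$ is any nonempty family of at most $2^N$ losses, and $\gamma,\eta\in(0,1]$.

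**Theorem 1.** *For every $\varepsilon$-private mechanism $\mathcal A$, there is an $\varepsilon'$-private mechanism $\mathcal B$, with $\varepsilon'=\min\{4\varepsilon,(1+\eta)\varepsilon+\gamma\}$, such that*
$$|\ell(\mathcal B,x)-\ell(\mathcal A,x)|\le\gamma\qquad\text{for all } x\in X^n,\ \ell\in\mathcal L, \tag{4}$$
*and*
$$\mathsf R(\mathcal B)\le \log N+2\log\tfrac1\gamma+O(\tfrac1\eta).$$

The bound does not depend on $\varepsilon$, on the output space, or on the randomness used by $\mathcal A$.

**Theorem 2.** *For every $(\varepsilon,\delta)$-private mechanism $\mathcal A$ with $\delta\in(0,1)$, there is a $((1+\eta)\varepsilon+\gamma,\,2\delta)$-private mechanism $\mathcal B$ that satisfies (4) and*
$$\mathsf R(\mathcal B)\le \log N+\log\max\{\tfrac1{\gamma^2},\tfrac1\delta\}+O(\tfrac1\eta).$$

Both theorems apply to learning. Let $c(y,z)\in[0,1]$ be the cost of hypothesis $y$ on example $z$, and take one loss $(x,y)\mapsto c(y,z)$ for each $z\in X$. The population risk under any distribution is a convex combination of these losses, which gives the following.

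**Corollary 3.** *Every private learner on a finite domain can be replaced by a learner with the same sample size, and with the privacy and randomness bounds of Theorem 1 or 2. For all data distributions simultaneously, the expected population risk changes by at most $\gamma$.*

For example, classes of Littlestone dimension $d$ are privately learnable from a number of examples polynomial in $d$ [GGKM21]. At constant accuracy and constant $\varepsilon$, the same sample size is therefore attainable with $O(\log(d/\delta)+\log\log|X|)$ random bits. The bound obtained through global stability [HM25] does not involve $|X|$, but its number of bits is polynomial in $d$.

The parameter $\delta$ is usually tiny, so the term $\log(1/\delta)$ may dominate. *Can it be avoided?* It can, if we start from a stronger privacy guarantee.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1]$ and $r=\lceil\varepsilon^{-1}\ln(16/\delta)\rceil$. Let $\mathcal A$ be $(\varepsilon,\delta_0)$-private with $\delta_0\le\frac{\gamma}{16}(12n)^{-r}$. Then there is an $(8\varepsilon,\delta)$-private mechanism $\mathcal B$ such that $\ell(\mathcal B,x)\le2\ell(\mathcal A,x)+\gamma$ for all $x$ and all $\ell\in\mathcal L$, and*
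$$\mathsf R(\mathcal B)\le\log N+2\log\tfrac1\gamma+O(1).$$

For constant $\varepsilon$ and $\gamma$, it suffices that $\log(1/\delta_0)$ is of order $\log n\cdot\log(1/\delta)$. For mechanisms based on Gaussian noise, this multiplies the noise level by $O(\sqrt{\log n})$.

*Could fewer than $\log N$ bits always suffice?* The answer is no.

**Theorem 5.** *Let $X=\{0,1\}^b$, let $\varepsilon>0$ and $\beta\in(0,\frac13)$, and put $m=\min\{n,\lceil\varepsilon^{-2}\rceil\}$. There is a loss on $X^n$ with the following two properties.*

1. *Some $0$-private mechanism has loss at most $\beta$ on every dataset.*
2. *Every $\varepsilon$-private mechanism $\mathcal B$ with loss at most $2\beta$ on every dataset satisfies*
$$\mathsf R(\mathcal B)\ge(1-3\beta)\log(\beta^2mb)-1-\varepsilon^2 .$$

Since $\beta$ can be an arbitrarily small constant, the leading term of Theorem 1 is optimal when $\varepsilon\le n^{-1/2}$. It is also optimal for every fixed $\varepsilon$ when $n=b^{o(1)}$. To prove the theorem, we take an arbitrary mechanism and obtain a hard input distribution for it as a fixed point. This way of locating a hard distribution is due to Chase, Moran and Yehudayoff [CMY23], who used it to bound global stability.

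### 3.2. Counting queries

In the test case of [CSV25], the records are in $\{0,1\}^d$ and the goal is to release $\mathrm{sum}(x)=\sum_ix_i$. A mechanism is *$(\alpha,\beta)$-accurate* if on every $x$, with probability at least $1-\beta$, its output is within $\alpha$ of $\mathrm{sum}(x)$ in $\ell_\infty$. Here one wants both the error and the randomness to be independent of $n$.

The lower bound of [CSV25] is $\log d-O(1)$, under the assumptions that $\varepsilon,\beta\le1/d$ and $\delta\le1/(6d^2)$. Under approximate privacy, the optimal error has order $\sqrt{d\log(1/\delta)}/\varepsilon$ [SU16, DK22]. At this error the cost is governed by $\delta$, even when $\varepsilon$ is constant.

**Theorem 6.** *Let $\varepsilon\in(0,1]$ and $0<\delta\le\varepsilon^2/6$.*

1. *Suppose $d$ is sufficiently large and $\delta\ge2^{-\sqrt d}$. For every $n$, there is an $(\varepsilon,\delta)$-private, $(\alpha,0)$-accurate mechanism $\mathcal B$ with $\alpha=O(\sqrt{d\log(1/\delta)}/\varepsilon)$ and*
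$$\mathsf R(\mathcal B)\le\log\tfrac d\delta+\log\log\tfrac{4d}{\varepsilon}+O(1).$$
2. *Suppose $n\ge2\cdot4^d/\varepsilon$. Every $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate mechanism $\mathcal B$ satisfies*
$$\mathsf R(\mathcal B)\ge\Big(1-\beta-12\cdot2^{-d/(4\varepsilon\alpha+1)}\Big)\log\frac{\varepsilon}{6\delta}.$$

Consider families of mechanisms that serve all $n$, have error of optimal order, and fail with probability $o(1)$ as $d\to\infty$. For $2^{-\sqrt d}\le\delta\le\varepsilon^2/d$, their optimal randomness complexity is $\Theta(\log(1/\delta))$. If in addition $\delta=(\varepsilon/d)^{\omega(1)}$, it is
$$(1\pm o(1))\log(1/\delta).$$
The lower bound applies as soon as the error is $o(d/\varepsilon)$. Some assumption that $n$ is large is necessary, because of Theorem 4.

### 3.3. Running time

The mechanisms above are specified by a large table, fixed before the data are seen. *Can a general transformation also preserve polynomial running time?* Under a standard assumption it cannot.

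**Theorem 7.** *Assume that quadratic residuosity modulo Blum integers is hard. There is a family of tasks, on datasets of eight $k$-bit records, with the following two properties.*

1. *A $(\ln2)$-private mechanism running in expected polynomial time has loss at most $1/10$ on every dataset.*
2. *For every constant $\varepsilon$, every polynomial-time $(\varepsilon,\frac1{100})$-private algorithm with loss at most $1/3$ on every dataset tosses $\omega(\log k)$ coins in expectation on some input.*

### 3.4. A geometric picture

Draw the graph of the density $p_x$, and scatter a fixed random set of points over the upper half-space $Y\times(0,\infty)$. Given $x$, we could pick a uniform point among those below the graph, and output its horizontal coordinate. If about $M$ points lie below each graph, this costs about $\log M$ coins. Taking $M$ of order $N/\gamma^2$ is enough for a union bound over all $2^N$ datasets.

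This is not yet private. Changing a record moves the graph, and a point that crosses it changes from possible to impossible. We therefore give the points above the graph a weight that decays as a power of their relative height. Privacy bounds the ratio by which the graph moves, so it also bounds the ratio by which each weight changes. If the power is larger than one, then the points above the graph add only a constant amount of entropy.

### 3.5. Future directions

Theorems 1 and 5 leave a gap when $\varepsilon$ is constant and the records are short. *For $X=\{0,1\}$ and $\varepsilon=1$, does some task require $\Omega(\log n)$ random bits under pure privacy?* We also do not know whether Theorem 4 holds with $\delta_0=(\gamma\delta/n)^{O(1)}$.

A second direction is efficiency for specific tasks, which Theorem 7 does not exclude. *Can the bound of Theorem 6 be attained in time polynomial in $n$, $d$, $1/\varepsilon$ and $\log(1/\delta)$?*

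## 4. Sparsification

### 4.1. Point sets

We first record how well a point set can approximate finitely many integrals.

**Lemma 8.** *Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and let $\mathcal F$ be a finite nonempty family of integrable functions $\Omega\to[0,1]$. Let $\xi\in(0,1)$ and $M=2\xi^{-2}\ln(4|\mathcal F|)$. There is a countable multiset $\Pi$ of points of $\Omega$ such that, writing $\langle f\rangle=\frac1M\sum_{a\in\Pi}f(a)$,*
$$\Big|\langle f\rangle-\int f\,d\mu\Big|\le\xi\Big(\int f\,d\mu\Big)^{1/2}+\xi^2\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Let $\Pi$ be a Poisson process of intensity $M\mu$. Fix $f$, and put $v=M\int f\,d\mu$ and $\lambda=\ln(4|\mathcal F|)$. By Campbell's formula, for $|s|<3$,
$$\ln\mathbb E\,e^{s(M\langle f\rangle-v)}=M\int(e^{sf}-1-sf)\,d\mu\le\frac{vs^2}{2(1-|s|/3)}.$$
By Bernstein's inequality, $|M\langle f\rangle-v|\le\sqrt{2v\lambda}+\lambda/3$ except with probability $2e^{-\lambda}$. Dividing by $M$ gives the stated inequality. By the union bound, it holds for all $f\in\mathcal F$ with probability at least $1/2$. ∎

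All our mechanisms have the following form.

> **Weighted mechanism $\mathcal B$**
>
> **Fixed in advance:** A multiset $\Pi$ in $Y\times(0,\infty)$, and weight functions $w_x:Y\times(0,\infty)\to[0,1]$.
>
> **Input:** A dataset $x$.
>
> 1. Choose $(y,t)\in\Pi$ with probability proportional to $w_x(y,t)$.
> 2. Output $y$.

Put $Z_x=\langle w_x\rangle$. The point $a$ is chosen with probability $w_x(a)/(MZ_x)$, and the output is a function of this point. Hence
$$H(\mathcal B(x))\le\log(MZ_x)+\frac{\langle w_x\ln(1/w_x)\rangle}{Z_x\ln2}. \tag{5}$$
The set $\Pi$ is part of the public description of $\mathcal B$. Randomness is used only to prove that a good $\Pi$ exists.

### 4.2. Power-law weights

The next proposition implies Theorems 1 and 2, by taking $V=X^n$. We allow an arbitrary neighbor relation for use in Section 6.

The closest earlier construction is the Poisson private representation of Liu, Chen, Özgür and Li [LCÖL24]. It selects a point of a Poisson process using power-law weights, in order to compress private messages when shared randomness is free. We use their weights, capped at one. The cap makes all the relevant sums concentrate, so that a single point set serves every dataset, as in [N91].

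**Proposition 9.** *Let $V$ be a finite set of at least two inputs, with a symmetric neighbor relation. Let $\mathcal A$ be $(\varepsilon,\delta)$-private on $V$, with densities $p_x$. Let $\mathcal L$ be a finite nonempty family of losses, and let $\gamma,\eta\in(0,1]$. Put $\xi=\gamma/16$ if $\delta=0$, and $\xi=\min\{\gamma,\sqrt\delta\}/16$ otherwise. There is a mechanism $\mathcal B$ such that:*

- *(a) $|\ell(\mathcal B,x)-\ell(\mathcal A,x)|\le\gamma$ for all $x\in V$ and $\ell\in\mathcal L$.*
- *(b) $\mathcal B$ is $((1+\eta)\varepsilon+\gamma,2\delta)$-private. If $\delta=0$, it is also $4\varepsilon$-private.*
- *(c) $\mathsf R(\mathcal B)\le\log\log(|V||\mathcal L|)+2\log(1/\xi)+O(1/\eta)$.*
- *(d) $\mathcal B(x)$ only outputs points $y$ with $p_x(y)>0$.*

*Proof.* If $\delta=0$, set all the densities to zero on a common null set, so that $p_x\le e^\varepsilon p_{x'}$ everywhere for all neighbors.

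On $Y\times(0,\infty)$, let $d\mu=\frac{\eta}{1+\eta}\,d\nu\,dt$. For an integrable $p:Y\to[0,\infty)$, define
$$W[p](y,t)=\min\big\{1,(p(y)/t)^{1+\eta}\big\}.$$
We have $\int_1^\infty u^{-1-\eta}du=1/\eta$ and $\int_1^\infty u^{-1-\eta}\ln u\,du=1/\eta^2$. Substituting $t=u\,p(y)$ gives, for every $y$,
$$\frac{\eta}{1+\eta}\int_0^\infty W[p]\,dt=p(y),\qquad \frac{\eta}{1+\eta}\int_0^\infty W[p]\ln\frac1{W[p]}\,dt=\frac{p(y)}{\eta}. \tag{6}$$
Let $w_x=W[p_x]$. For neighbors $x,x'$, define the remainder
$$b_{x,x'}=W[p_x]-W[\min\{p_x,e^\varepsilon p_{x'}\}].$$
With $K=e^{(1+\eta)\varepsilon}$, we have pointwise
$$w_x\le Kw_{x'}+b_{x,x'}. \tag{7}$$

Let $\mathcal F$ consist of the following functions, for all inputs, losses and pairs of neighbors. They take values in $[0,1]$, and their integrals follow from (1) and (6).

| Function | Integral |
|---|---|
| $w_x$ | $1$ |
| $w_x\cdot\ell(x,\cdot)$ | $\ell(\mathcal A,x)$ |
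| $w_x\ln(1/w_x)$ | $1/\eta$ |
| $b_{x,x'}$ | at most $\delta$ |

Take $\Pi$ from Lemma 8, and let $\mathcal B$ be the weighted mechanism. We have $|Z_x-1|\le2\xi\le1/8$, so $\mathcal B$ is well defined. Property (d) holds because $w_x(y,t)=0$ when $p_x(y)=0$.

*Accuracy.* The numerator of $\ell(\mathcal B,x)=\langle w_x\ell(x,\cdot)\rangle/Z_x$ is within $2\xi$ of $\ell(\mathcal A,x)$. Therefore
$$|\ell(\mathcal B,x)-\ell(\mathcal A,x)|\le\frac{4\xi}{1-2\xi}\le\gamma .$$

*Privacy.* Sum (7) over the points $(y,t)\in\Pi$ with $y\in E$. This gives
$$\Pr[\mathcal B(x)\in E]\le K\frac{Z_{x'}}{Z_x}\Pr[\mathcal B(x')\in E]+\frac{\langle b_{x,x'}\rangle}{Z_x}.$$
Here $Z_{x'}/Z_x\le(1+2\xi)/(1-2\xi)\le e^\gamma$. If $\delta>0$, the last term is at most $\frac87(\delta+\xi\sqrt\delta+\xi^2)\le2\delta$. If $\delta=0$, then $b_{x,x'}$ vanishes identically. In that case (7), with $x$ and $x'$ exchanged, also gives $Z_{x'}\le KZ_x$, and $K^2\le e^{4\varepsilon}$.

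*Randomness.* Lemma 8 gives $\langle w_x\ln(1/w_x)\rangle\le2/\eta$. By (3) and (5),
$$\mathsf R(\mathcal B)\le\log M+O(1/\eta).$$
Since $|\mathcal F|\le|V|(2+|\mathcal L|)+|V|^2$, we have $M=O(\xi^{-2}\log(|V||\mathcal L|))$, which proves (c). ∎

**Remark.** For $\delta\in(0,\frac14)$, one can also bound the number of coins in every execution, which is the measure used in [HM25]. Put $\theta=\delta^{2/\eta}$ and add to $\mathcal F$ the functions $w_x\mathbf 1\{w_x\le\theta\}$. Each has integral $\theta^{\eta/(1+\eta)}/(1+\eta)\le\delta$. So all but $2\delta$ of the probability lies on at most $2M/\theta$ points. Round their probabilities down to multiples of $2^{-j}$, where $j=\lceil\log(2M/(\theta\delta))\rceil$, and give all remaining mass to one of them. This changes each output law by at most $3\delta$ in total variation, and uses $j=O(\log M+\eta^{-1}\log(1/\delta))$ coins.

### 4.3. Distance weights

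The term $\log(1/\delta)$ above appears because one point can lose all of its weight when a record changes. To prove Theorem 4, we let each point fade out over $r$ changes.

The difficulty is that $x$ then inherits points from all datasets within distance $r$, and there are about $(n|X|)^r$ of those. We compare them with $x$ through about $n^r$ common erasures. Stability under deletions was used in a related way by Ghazi et al. [GKKMMZ23] for user-level privacy. Weighting an output by a distance between datasets is the inverse sensitivity form of the exponential mechanism [MT07, AD20].

*Proof of Theorem 4.* Put $\xi=\gamma/16$ and fix a record $z_0\in X$. For $S\subseteq[n]$, let $x^S$ be obtained from $x$ by replacing the records in $S$ with $z_0$. Define
$$f_x=\min_{|S|\le r}e^{\varepsilon|S|}p_{x^S},\qquad g_x=p_x+\sum_{|S|\le r}\big(p_{x^S}-e^{\varepsilon|S|}p_x\big)_+ .$$
Then $f_x\le p_x\le g_x$, and
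$$p_x-f_x\le\sum_{|S|\le r}\big(p_x-e^{\varepsilon|S|}p_{x^S}\big)_+.$$
There are at most $(n+1)^r$ sets $S$, and $(n+1)^r re^{\varepsilon r}\delta_0\le(12n)^r\delta_0\le\xi$. So (2) gives
$$\int(p_x-f_x)\,d\nu\le\xi,\qquad\int(g_x-p_x)\,d\nu\le\xi. \tag{8}$$
If $x'$ differs from $x$ exactly on a set $S$ of size $s\le r$, then $(x')^S=x^S$. Consequently
$$f_{x'}\le e^{\varepsilon s}p_{x^S}\le e^{2\varepsilon s}g_x. \tag{9}$$

Use the measure $d\mu=d\nu\,dt$. Let $\Delta_x(y,t)$ be the Hamming distance from $x$ to the set $\{x':t\le f_{x'}(y)\}$, or $\infty$ if this set is empty. Define
$$w_x=e^{-4\varepsilon\Delta_x}\,\mathbf 1\{\Delta_x\le r\},\qquad k_x=\mathbf 1\{\Delta_x=r\}.$$
By (9), if $\Delta_x(y,t)=s\le r$ then $t\le e^{2\varepsilon s}g_x(y)$. Hence
$$\mathbf 1\{t\le f_x(y)\}\le w_x(y,t)\le\min\{1,(g_x(y)/t)^2\},$$
$$k_x(y,t)\le\mathbf 1\{t\le e^{2\varepsilon r}g_x(y)\}.$$
Let $\phi(u)=u(1+\ln(1/u))$, which is an increasing map of $[0,1]$ onto itself. Integrating over $t$ and using (8) gives the middle column below. Apply Lemma 8 to these functions, for all $x$ and $\ell$. Since $\xi\le1/16$, we obtain the right column.

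| Function $f$ | $\int f\,d\mu$ | $\langle f\rangle$ |
|---|---|---|
| $w_x$ | in $[1-\xi,\,2+2\xi]$ | in $[1-3\xi,\,3]$ |
| $w_x\cdot\ell(x,\cdot)$ | $\le2\ell(\mathcal A,x)+2\xi$ | $\le2\ell(\mathcal A,x)+4\xi$ |
| $\phi(w_x)$ | $\le4(1+\xi)$ | $\le5$ |
| $k_x$ | $\le(1+\xi)e^{2\varepsilon r}$ | $\le2e^{2\varepsilon r}$ |

Let $\mathcal B$ be the resulting weighted mechanism. By (3) and (5), $\mathsf R(\mathcal B)\le\log M+O(1)$, where $M=O(N/\gamma^2)$. Its loss satisfies
$$\ell(\mathcal B,x)=\langle w_x\ell(x,\cdot)\rangle+(1-Z_x)\,\ell(\mathcal B,x)\le2\ell(\mathcal A,x)+7\xi,$$
and $7\xi\le\gamma$.

It remains to check privacy. For neighbors $x,x'$ we have $\Delta_{x'}\le\Delta_x+1$, so
$$w_x\le e^{4\varepsilon}w_{x'}+e^{-4\varepsilon r}k_x.$$
By the choice of $r$,
$$e^{-4\varepsilon r}\langle k_x\rangle\le2e^{-2\varepsilon r}\le\rho:=\delta/128.$$
Exchanging $x$ and $x'$ gives $Z_{x'}\le e^{4\varepsilon}Z_x+\rho$. Thus, for every event $E$,
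$$\Pr[\mathcal B(x)\in E]\le\frac{e^{4\varepsilon}Z_{x'}\Pr[\mathcal B(x')\in E]+\rho}{Z_x}\le e^{8\varepsilon}\Pr[\mathcal B(x')\in E]+\frac{(e^4+1)\rho}{Z_x}.$$
The last term is at most $\delta$, because $Z_x\ge13/16$. ∎

## 5. Hard distributions

We now prove Theorem 5. The task is to point at a one in a string that has few zeros. Given a mechanism, we find an input distribution that puts a zero at every position which the mechanism is likely to choose under that same distribution.

*Proof of Theorem 5.* Let $k=mb$, and identify $Y=[k]$ with the bit positions of the first $m$ records. Set $\ell(x,j)=1$ if position $j$ holds a zero and at most $\beta k$ of the $k$ positions hold zeros. Otherwise set $\ell(x,j)=0$. Outputting a uniform position is $0$-private and has loss at most $\beta$.

Let $\mathcal B$ be $\varepsilon$-private with loss at most $2\beta$. Put $\kappa=\beta^2k$. We may assume $\kappa\ge1$, since otherwise the claimed bound is negative.

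For $\theta\in[0,1]^k$, let $\mathcal D_\theta$ be the following distribution on datasets. Position $j$ holds a zero with probability $\theta_j$, independently of the other positions, and the last $n-m$ records are fixed. Let
$$P_\theta(j)=\Pr_{x\sim\mathcal D_\theta}[\mathcal B(x)=j].$$
This is a polynomial in $\theta$. By Brouwer's theorem, the continuous map
$$\theta\longmapsto\big(\min\{1,\kappa P_\theta(j)\}\big)_{j\in[k]}$$
of $[0,1]^k$ to itself has a fixed point $\theta^*$.

Draw $x\sim\mathcal D_{\theta^*}$ and let $J=\mathcal B(x)$. The expected number of zeros is $\sum_j\theta^*_j\le\kappa$. By Markov's inequality, there are more than $\beta k$ zeros with probability at most $\beta$.

Call $j$ *popular* if $P_{\theta^*}(j)\ge1/\kappa$. A popular position has $\theta^*_j=1$, so it holds a zero almost surely. Thus, if $J$ is popular, then either the loss is one or there are more than $\beta k$ zeros. So $J$ is popular with probability at most $3\beta$, and
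$$H(J)\ge(1-3\beta)\log\kappa. \tag{10}$$

We next show that little of this entropy comes from the data. If two distributions have likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$, then their relative entropy is at most $\varepsilon^2/2$ nats [BS16]. Now $I(x_i;J\mid x_{-i})$ is at most the expected relative entropy of $\mathcal B(x)$ with respect to $\mathcal B(x')$, where $x'$ has a fixed record in place of $x_i$. Since the records are independent,
$$I(x;J)\le\sum_{i=1}^m I(x_i;J\mid x_{-i})\le\frac{m\varepsilon^2}{2\ln2}\le1+\varepsilon^2. \tag{11}$$
By (3), $\mathsf R(\mathcal B)\ge H(J\mid x)=H(J)-I(x;J)$. Combining (10) and (11) finishes the proof. ∎

## 6. Counting queries

### 6.1. Upper bound

We use the following theorem of Dagan and Kur [DK22], restricted to the range we need. For all sufficiently large $d$, all $\varepsilon\in(0,1]$ and all $\delta\in[2^{-\sqrt d-1},\frac12]$, there is a random vector $G\in\mathbb R^d$ with two properties. First, $\|G\|_\infty\le O(\sqrt{d\log(1/\delta)}/\varepsilon)$ always. Second, $v\mapsto v+G$ is $(\varepsilon,\delta)$-private when vectors at $\ell_\infty$ distance at most one are neighbors.

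To remove the dependence on $n$, we sparsify this mechanism on a torus.

*Proof of Theorem 6, part 1.* Take $G$ with parameters $(\varepsilon/3,\delta/2)$, and let $\alpha$ be the bound on its norm. Put $L=\lceil2\alpha\rceil+3$ and $V=(\mathbb Z/L\mathbb Z)^d$. Declare two elements of $V$ to be neighbors if they differ by a vector in $\{-1,0,1\}^d$.

The mechanism
$$\mathcal A_0(v)=v+G\in(\mathbb R/L\mathbb Z)^d$$
is $(\varepsilon/3,\delta/2)$-private. Choose its density $p_v$ to vanish at torus distance more than $\alpha$ from $v$. Apply Proposition 9 with $\eta=1$, $\gamma=\varepsilon/3$ and the zero loss. We get an $(\varepsilon,\delta)$-private mechanism $\mathcal B_0$ whose output is always within torus distance $\alpha$ of its input. Since $\delta/2\le\gamma^2$,
$$\mathsf R(\mathcal B_0)\le\log(d\log L)+\log(1/\delta)+O(1).$$
This is the required bound, because $L=O(d/\varepsilon)$.

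On a dataset $x$, run $\mathcal B_0$ on $\mathrm{sum}(x)\bmod L$. Output the representative of the result that lies within $\alpha$ of $\mathrm{sum}(x)$. This mechanism is $(\alpha,0)$-accurate.

To see that it is private, fix neighbors $x,x'$. Since $\alpha+1<L/2$, the outputs on both datasets lie in $\mathrm{sum}(x)+(-L/2,L/2]^d$. This box contains exactly one representative of each point of the torus. So on $x$ and on $x'$, the same function is applied to the output of $\mathcal B_0$, and the privacy inequalities are inherited. ∎

### 6.2. Lower bound

An output with probability much larger than $\delta/\varepsilon$ keeps a comparable probability when $1/\varepsilon$ records change. We show that there is not enough room for most outputs to behave in this way.

A related volume argument for partitions of $\mathbb R^d$, based on the Brunn–Minkowski inequality, appears in [VDPRV23]. A mechanism may depend on more than the sum of its input, so we work with histograms and use the following inequality instead.

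**Theorem 10** (Plünnecke; see [P12])**.** *Let $U,S$ be finite nonempty subsets of an abelian group, with $|U+S|\le K|U|$. For every positive integer $h$, there is a nonempty $U'\subseteq U$ with $|U'+hS|\le K^h|U'|$, where $hS$ is the $h$-fold sumset of $S$.*

*Proof of Theorem 6, part 2.* We may assume that $\mathsf R(\mathcal B)$ is finite, so that the output distributions are discrete. Put
$$r=\lfloor1/\varepsilon\rfloor,\qquad h=\lfloor2\alpha/r\rfloor+1,\qquad D=2^d-1.$$
Then $hr>2\alpha$ and $h\le4\varepsilon\alpha+1$. Index the coordinates of $\mathbb Z^D$ by the nonzero records $z$, and let $e_z$ be the unit vectors. Define
$$\sigma(a)=\sum_za_z\,z\in\mathbb Z^d,\qquad S=\{0\}\cup\{re_z:z\ne0\}.$$

*Expansion.* Let $U\subseteq\mathbb Z^D$ be finite and nonempty, and suppose that $\sigma(U)$ has $\ell_\infty$ diameter at most $2\alpha$. For every $U'\subseteq U$, the set $U'+hS$ contains $U'$ and all the translates $U'+hre_z$. The images of these $2^d$ sets under $\sigma$ are disjoint, because $hr>2\alpha$. Hence $|U'+hS|\ge2^d|U'|$, and Theorem 10 gives
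$$|U+S|\ge2^{d/h}|U|. \tag{12}$$

*Datasets.* Let $L=2rD$, and put
$$Q=\{0,\dots,L-1\}^D,\qquad Q^+=\{0,\dots,L+r-1\}^D.$$
Then $Q+S\subseteq Q^+$ and $|Q^+|/|Q|=(1+r/L)^D\le2$.

Reserve a block of $L+r$ positions for each nonzero record. This is possible because $D(L+r)\le2r\cdot4^d\le n$. For $a\in Q^+$, let $x(a)$ contain $z$ in the first $a_z$ positions of the block of $z$, and the zero record everywhere else. Its sum is $\sigma(a)$. The datasets $x(a)$ and $x(a')$ differ in $\|a-a'\|_1$ records. Write $q_a$ for the law of $\mathcal B(x(a))$.

*Counting.* Let $\tau=6\delta/\varepsilon\le1$. For an output $y$ and $a\in\mathbb Z^D$, define $u_y(a)=q_a(y)$ if
$$a\in Q,\qquad q_a(y)\ge\tau,\qquad\|y-\sigma(a)\|_\infty\le\alpha,$$
and $u_y(a)=0$ otherwise. Let $v_y(a')=\max_{s\in S}u_y(a'-s)$, which vanishes outside $Q^+$.

If $u_y(a)>0$ and $a'\in a+S$, then (2) gives
$$q_a(y)\le e\,q_{a'}(y)+\frac{e\delta}{\varepsilon}\le e\,q_{a'}(y)+\frac e6\,q_a(y).$$
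Thus $v_y(a')\le6q_{a'}(y)$ for all $a'\in Q^+$.

For each $t>0$ we have $\{v_y>t\}=\{u_y>t\}+S$. Inequality (12) applies to every nonempty set $\{u_y>t\}$, because its image under $\sigma$ lies within $\alpha$ of $y$. Integrating over $t$ and summing over $y$ gives
$$2^{d/h}\sum_{a\in Q}\sum_yu_y(a)\le\sum_{a'\in Q^+}\sum_yv_y(a')\le6|Q^+|\le12|Q|.$$
So some $a\in Q$ has $\sum_yu_y(a)\le12\cdot2^{-d/h}$.

On $x(a)$, inaccurate outputs have total probability at most $\beta$. The outputs with $q_a(y)<\tau$ therefore have total probability at least $1-\beta-12\cdot2^{-d/h}$. It follows that
$$H(q_a)\ge\big(1-\beta-12\cdot2^{-d/h}\big)\log(1/\tau),$$
and (3) completes the proof. ∎

## 7. Running time

This section proves Theorem 7. The task, and the idea of its efficient private mechanism, come from Bun et al. [BGH+23], who used them to separate efficient privacy from efficient replicability.

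A Blum integer $m$ is a product of two distinct primes congruent to $3$ modulo $4$. Let $C_0$ be the set of squares in $\mathbb Z_m^*$, and let $C_1=-C_0$. These sets are disjoint, and both can be sampled efficiently given $m$. The *quadratic residuosity assumption* states that, for a random $k$-bit Blum integer with balanced factors, every probabilistic polynomial-time algorithm distinguishes a uniform element of $C_0$ from a uniform element of $C_1$ with advantage $k^{-\omega(1)}$.

*Proof of Theorem 7.* The modulus $m$ is public, and $X=C_0\cup C_1$. The loss is one if all eight records lie in the same $C_b$ and the output does not. Otherwise it is zero.

For part 1, append $1$ and $-1$ to the dataset. Choose one of the ten elements uniformly, and multiply it by a uniform element of $C_0$. If $n_b$ records lie in $C_b$, then each element of $C_b$ is output with probability $(n_b+1)/(10|C_b|)$. This mechanism is $(\ln2)$-private and has loss at most $1/10$.

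For part 2, let $\mathcal B$ be an algorithm as in the statement, which tosses at most $R=R(k)$ coins in expectation. Generate a random *context* as follows. Choose $i\in[8]$ uniformly. Fill the positions before $i$ with independent uniform elements of $C_1$, and the positions after $i$ with independent uniform elements of $C_0$.

Given the context, let $P_b$ be the law of the output when position $i$ is uniform in $C_b$. The output lies in $C_1$ with probability at most $1/3$ when all records are in $C_0$, and at least $2/3$ when all are in $C_1$. Telescoping over $i$ gives
$$\mathbb E\,[P_1(C_1)-P_0(C_1)]\ge\tfrac1{24}. \tag{13}$$

Fix the context and put the record $1$ in position $i$. Let $T$ be the set of outputs that $\mathcal B$ can produce on this dataset using at most $100e^\varepsilon R$ coins. Then $|T|\le2^{100e^\varepsilon R}$. By Markov's inequality, the output misses $T$ with probability at most $e^{-\varepsilon}/100$. By privacy, it misses $T$ with probability at most $1/50$, whichever record is in position $i$. Together with (13), this yields
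$$\mathbb E\sum_{y\in T}|P_1(y)-P_0(y)|\ge\tfrac1{24}-\tfrac1{50}>\tfrac1{50}.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\,\|P_1-P_0\|_2^2\ge\tfrac1{2500}\,2^{-100e^\varepsilon R}. \tag{14}$$

> **Distinguisher**
>
> **Input:** The modulus $m$ and an element $z$.
>
> 1. Generate a context, put $z$ in position $i$, and run $\mathcal B$ to obtain $y$.
> 2. In the same context, draw independent samples $y_0\sim P_0$ and $y_1\sim P_1$.
> 3. Accept with probability $\frac12\big(1+\mathbf 1\{y=y_1\}-\mathbf 1\{y=y_0\}\big)$.

This runs in polynomial time. When $z$ is uniform in $C_b$, it accepts with probability
$$\tfrac12+\tfrac12\,\mathbb E\sum_yP_b(y)\big(P_1(y)-P_0(y)\big).$$
Its advantage is therefore $\frac12\mathbb E\|P_1-P_0\|_2^2$. By (14) and the assumption, $R=\omega(\log k)$. ∎
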